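\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\MOV}{\mathrm{MoV}}
\newcommand{\POV}{\mathrm{PoV}}
\newcommand{\cstar}{c_\star}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Maximizing the Probability of Victory under Linear Thresholds:\\
A Bicriteria Approximation Scheme for Advertising Campaigns}
\author{Claude}
\date{Autonomous unpublished manuscript}

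\begin{document}
\maketitle

\begin{abstract}
A campaign on a social network is run in order to win an election. Approximation algorithms for election control mostly optimize the expected margin instead, because the probability of victory is not submodular.

We optimize that probability directly. A message about a target candidate spreads by the Linear Threshold Model, and every voter it reaches moves the candidate by an independent random number of positions. We first consider \emph{advertising campaigns}, in which spending $x_v$ on voter $v$ makes $v$ a seed independently with probability $1-e^{-x_v}$. For every fixed $\eps>0$ we give a randomized polynomial-time algorithm with the following guarantee. If some campaign within the budget improves the margin by $\lambda$ with probability $p$, then the campaign returned improves it by $(1-\eps)\lambda$ with probability at least $p-\eps$. This holds for all networks, all scoring rules, any number of candidates, and both constructive and destructive control.

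When seeds are bought outright, such a scheme is ruled out unless $\mathit{NP}\subseteq\mathit{BPP}$. In that setting we match, up to the same errors, every seed set of the same budget whose members are each retained with probability $1-1/e$. In particular we achieve $(1-\eps)\lambda/3$ with probability at least $(1-1/e)p-\eps$. Thus the two constants of the known $\frac13(1-1/e)$ ratio for the expected margin can be attained for the probability of reaching any prescribed margin.
\end{abstract}

\section{Introduction}

An election is decided by whether one score exceeds the others. A campaign that occasionally produces a landslide, and otherwise does nothing, can have an excellent expected margin and still lose nearly always. To assess how exposed an election is to social influence, we need to know how large an attacker can make the \emph{probability} of changing the winner.

Wilder and Vorobeychik~\cite{WV18} introduced election control through social influence, for plurality and the Independent Cascade Model. They considered two objectives, the expected Margin of Victory ($\MOV$) and the Probability of Victory ($\POV$). For $\MOV$ they obtained the ratios $\frac13(1-1/e)$ in the constructive case and $\frac12(1-1/e)$ in the destructive case. Cor\`o, Cruciani, D'Angelo, and Ponziani~\cite{CCDP19} carried these ratios over to linear thresholds and arbitrary scoring rules. Their stated goal is to raise the chance of winning, but their guarantees concern $\MOV$, and $\POV$ is only measured in simulations. Later work treats uncertain preferences~\cite{ACCD19}, multi-winner elections~\cite{AD20}, and richer manipulations~\cite{CFGL21}.

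Much less is known about $\POV$. It has no multiplicative approximation unless $P=\mathit{NP}$~\cite{WV18}, so it is natural to allow some slack in the margin. The closest result to ours is the bicriteria bound of~\cite{WV18}, which rests on the submodularity of reachability. With two candidates, if a change $\lambda$ in the margin is attainable with probability $p$, their algorithm attains $\theta\lambda$ with probability at least
\begin{equation}\label{eq:wv}
\frac{(1-1/e)\,p-\theta}{1-\theta}.
\end{equation}
For constructive control with more candidates, $1-1/e$ is replaced by $\frac{e-1}{3e-1}\approx0.24$. At $\theta=1/2$ the bound~\eqref{eq:wv} is vacuous for $p\le0.79$. For a given $p$ it says something only when $\theta$ is smaller than $p$.

Outside of voting, Zhang et al.~\cite{ZCSWZ14} minimize the number of seeds that reach a given spread with a given probability, with an additive error that depends on how concentrated the spread is. Simpson et al.~\cite{SLST25} prove strong inapproximability results for optimizing tails of the spread. Ohsaka and Yoshida~\cite{OY17} control risk by using portfolios of seed sets. Approximation schemes with the two errors we allow are known for sums of independent random variables~\cite{LD11}. In a network, however, the votes are not independent and the effects of different seeds do not add up.

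In this work we show that, under linear thresholds, the lack of submodularity can be overcome with an arbitrarily small loss and with no assumption on concentration.

\subsection{Original Contribution}

Our results are for the Linear Threshold Model with independent shifts of the target candidate. This includes the \emph{Live-edge Dice Roll} process of~\cite{CCDP19} (see Section~\ref{sec:problem}). The algorithms are randomized and run in polynomial time for each fixed $\eps$.

\begin{itemize}
\item For advertising campaigns under linear budget constraints, we come within an additive $\eps$ of the best probability of improving the margin by $\lambda$, while giving up only $\eps\lambda$ of the improvement (Theorem~\ref{th:ads}). The scoring rule and the number of candidates are part of the input.
\item For a budget of $B$ seeds, we match with the same errors every set of $B$ seeds thinned independently at rate $1-1/e$ (Theorem~\ref{th:seeds}). This gives probability $(1-1/e)p-\eps$ for nearly $\lambda/3$, or for nearly $\lambda/2$ with two candidates. With $O(B\log(1/\eps))$ seeds it gives probability $p-\eps$ for $(1-\eps)\lambda$ (Corollary~\ref{cor:seeds}).
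\item The same statements hold for destructive control (Theorem~\ref{th:destr}).
\item With a fixed number of candidates, the scheme for advertising campaigns extends to every anonymous, monotone, efficiently computable voting rule. The slack is then $\eps n$ additional swaps, where $n$ is the number of voters (Theorem~\ref{th:rules}).
\end{itemize}

All of these follow from one result (Theorem~\ref{th:payoff}): a monotone payoff that depends on boundedly many sampled voters can be maximized to within $\eps$, however far it is from being concave. We cannot compute a useful gradient for this problem, since the right one depends on the unknown optimum. We show that the tree structure of live-edge graphs lets us guess a good substitute from a constant number of samples.

Several ingredients are borrowed. Reverse sampling is from~\cite{BBCL14}, and the concavity of coverage under Poisson rounding is from~\cite{DRY11}. Guessing the behavior of the optimum on a sample goes back to~\cite{AKK99}. Improving a model against a bounded number of tests is the argument behind weak regularity~\cite{FK99,TTV09}.

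\section{Background}

\subsection{Voting Systems}

There are $n$ voters and $m\ge2$ candidates, and each voter ranks all the candidates. A \emph{scoring rule} is given by a nonincreasing function $f:[m]\to\mathbb N$. A candidate receives $f(j)$ points from each voter who ranks it in position $j$, and the highest total wins. Plurality, approval of the top $k$, and Borda count are examples.

\subsection{Influence Maximization}

In the Linear Threshold Model each edge $(u,v)$ of a directed graph $G=(V,E)$ has a weight $b_{uv}\ge0$, with $\sum_u b_{uv}\le1$. Each node has an independent uniform threshold $t_v\in[0,1]$. The seeds are active from the start, and another node becomes active once the weight of its active in-neighbors reaches its threshold.

We use the live-edge description of Kempe, Kleinberg, and Tardos~\cite{KKT15}. Each node $v$ independently picks the \emph{parent} $p(v)=u$ with probability $b_{uv}$, and has no parent with the remaining probability. The \emph{path} $Q(v)$ consists of $v,p(v),p(p(v)),\dots$, and stops when there is no parent or a node would repeat. The final active set from seeds $S$ has the same distribution as $\{v:Q(v)\cap S\ne\emptyset\}$. We will often use that if two nodes lie on a common path, then one of them lies on the path of the other.

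\subsection{Probabilistic Tools}

\begin{description}
\item[(T1)] In a finite product probability space, the probability that two events are certified by disjoint sets of coordinates is at most the product of their probabilities~\cite{Rei00}.
\item[(T2)] Suppose that a finite class of functions with values in $[0,b]$ produces at most $Z$ distinct vectors of values on any $M$ points. On $M$ i.i.d.\ points, the largest difference between an empirical mean and the true mean has expectation at most $2b\sqrt{2\ln(2Z)/M}$. This is symmetrization with Massart's lemma~\cite[Ch.~26]{SB14}.
\item[(T3)] Let every two members of a family of sets intersect. A random set that contains each element independently with probability $\delta\le1/2$ belongs to the family with probability at most $\delta$ (see~\cite{Fri08}).
\end{description}

\section{Ranking Diffusion and Probability of Victory}\label{sec:problem}

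The voters are the nodes of $G$, and $\cstar$ is the target candidate. Each voter comes with a known distribution for its \emph{shift}. When the diffusion ends, every active voter, seeds included, draws a shift independently and raises $\cstar$ by that many positions.

The Live-edge Dice Roll of~\cite{CCDP19} is the case in which a voter with $\cstar$ in position $i$ shifts by at least $j$ with probability $\alpha(i)/j$, for $1\le j<i$. It is the process on which the analysis in that paper is carried out.\footnote{That paper also describes the shift as $\lfloor\alpha I_v/t_v\rfloor$, where $I_v$ is the final weight of the active in-neighbors of $v$, and states that the two descriptions agree. They can differ on networks with cycles. Take a seed $s$, weights $b_{sv}=b_{wv}=1/2$ and $b_{vw}=1$, two candidates, and $\alpha=1/2$. Then $v$ shifts with probability $1/2$ under the threshold formula and $1/4$ under the dice roll. Our theorems are about independent shifts only.}

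Let $\mu(S)$ be the score of the best opponent minus the score of $\cstar$ after seeding $S$. We regard $\MOV(S):=\mu(\emptyset)-\mu(S)$ as a random variable and, for $\lambda>0$, put
\[
\POV_\lambda(S):=\Prb\big(\MOV(S)\ge\lambda\big).
\]
If $\cstar$ is not already the sole winner, then $\lambda=\mu(\emptyset)+1$ gives the probability that it becomes the sole winner.

\begin{definition}
An \emph{advertising campaign} is a vector $x\in\mathbb R_{\ge0}^V$. Its seed set $R_x$ contains each $v$ independently with probability $1-e^{-x_v}$, and $\POV_\lambda(x):=\Ex\,\POV_\lambda(R_x)$.
\end{definition}

This is the limit of showing a voter many advertisements, each of which succeeds with small probability. It is a standard form of budget allocation~\cite{KKT15,AGT12}. The feasible campaigns form a polytope $\cX$, given by linear inequalities, whose points have polynomially bounded entries. The basic example is $\sum_vx_v\le B$.

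\paragraph{Removing the dice.}
Consider a voter $v$ with $\cstar$ in position $i$. Attach a chain of new \emph{step nodes} $v_1,\dots,v_{i-1}$ to $v_0=v$, and give the edge $(v_{j-1},v_j)$ the weight $\Prb(\text{shift}\ge j\mid\text{shift}\ge j-1)$. Step nodes cannot be seeded. Then $v_j$ is active exactly when $v$ is active and shifts by at least $j$. We \emph{label} $v_j$ with the opponent in position $i-j$, and give it the \emph{value} $w(v_j)=f(i-j)-f(i-j+1)$. These are the points that the $j$-th step transfers from that opponent to $\cstar$.

Let $z_c$ be the total value of the active step nodes with label $c$, and let $g=\sum_cz_c$ be the gain of $\cstar$. Let the \emph{gap} $\delta_c\ge0$ be the amount by which $c$ initially trails the best opponent. Then
\[
\MOV=g+\min_{c\ne\cstar}(\delta_c+z_c).
\]
As a function of $z$, this is nondecreasing and satisfies
\begin{equation}\label{eq:mov}
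\MOV(z)\ge g,\qquad |\MOV(z)-\MOV(z')|\le|g-g'|+\max_c|z_c-z'_c|.
\end{equation}

\section{Maximizing a Payoff: The Algorithm}\label{sec:payoff}

In this section and the next we solve a problem that does not mention elections. Fix constants $d$ and $K$.

\begin{definition}
A \emph{payoff instance} consists of a Linear Threshold network on $N$ nodes, rates $\nu(v)\in[0,K]$, an efficiently samplable random map $h:V\to[d]$, and a nondecreasing function $\psi:\mathbb N^d\to[0,1]$ that equals $1$ when its arguments sum to more than $K$.

Each node $v$ receives a Poisson number of \emph{probes} with mean $\nu(v)$. These numbers, the parents, and $h$ are independent. A probe at $v$ has type $h(v)$ and path $Q(v)$, and it is active when $v$ is. For a set $W$ of probes, $\psi(W)$ is $\psi$ applied to the numbers of probes of each type in $W$. We write $U(S)$ for the expected payoff of the set of active probes, and $U(x)=\Ex\,U(R_x)$.
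\end{definition}

\begin{theorem}\label{th:payoff}
For fixed $d$, $K$, and $\eps\in(0,1)$, a randomized polynomial-time algorithm finds, with high probability, $x\in\cX$ such that $U(x)\ge\max_{\cX}U-4\eps$.
\end{theorem}

The sum of the rates may grow with $N$. This is what will let us treat elections in which $\lambda$ is tiny compared with the electorate.

\subsection{Blocks and Profiles}

A \emph{scenario} $\omega$ specifies the parents, the probes, and $h$. For a node $s$, let $D_s$ be the set of probes whose paths contain $s$. These sets grow along every path, and two of them are either disjoint or nested.

A \emph{block} is a set $D$ of the form $D_s$ with $1\le|D|\le K$, and we put $V_D=\{s:D_s=D\}$. There is one more block $\top$, with $V_\top=\{s:|D_s|>K\}$. It counts as larger than the others, and any union that includes it has payoff $1$. A set of nodes \emph{hits} $D$ if it meets $V_D$. The payoff of a seed set is the payoff of the union of the blocks that it hits.

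A \emph{profile} $y$ assigns a probability $y(\omega,D)$ to each block of each scenario. Let $\Psi_\omega(y)$ be the expected payoff when the blocks of $\omega$ are selected independently with these probabilities, and let $\Phi(y)=\Ex\,\Psi_\omega(y)$. The function $\Psi_\omega$ is multilinear and nondecreasing. Since the sets $V_D$ are disjoint,
\[
U(x)=\Phi(y_x),\qquad\text{where}\quad y_x(\omega,D)=1-\exp\Big(-\sum_{s\in V_D}x_s\Big).
\]
Each coordinate of $y_x$ is concave in $x$. Hence
\[
\cY=\{y:\ 0\le y\le y_x\text{ for some }x\in\cX\}
\]
is a closed convex set, and it suffices to maximize $\Phi$ over $\cY$.

The \emph{class} of a block is its vector of type counts, and $\top$ has a class of its own. There are at most $r=(K+1)^d$ classes. For real functions $\zeta,\tau$ of $(\omega,D)$ define
\[
|\zeta|_\omega^2=\sum_D\zeta(D)^2+\sum_{\text{classes }\kappa}\Big(\sum_{D\in\kappa}\zeta(D)\Big)^2,\qquad
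\|\zeta\|^2=\Ex|\zeta|^2_\omega,\qquad
\ip\zeta\tau=\Ex\sum_D\zeta(D)\tau(D).
\]
The norm $\|\cdot\|$ is a Hilbert norm, although $\ip\cdot\cdot$ is not its inner product. For $\zeta\ge0$ we have
\begin{equation}\label{eq:norm}
|\zeta|_\omega/\sqrt2\le\sum_D\zeta(D)\le\sqrt r\,|\zeta|_\omega .
\end{equation}

A \emph{connection} to a set $R$ is an initial segment of the path of a probe that ends in $R$. Let $J(\omega,R)$ be the largest number of pairwise node-disjoint connections to $R$. If $s,s'\in R$ have disjoint nonempty sets $D_s,D_{s'}$, then connections ending at $s$ and at $s'$ are disjoint. Indeed, a common node $z$ would have $\emptyset\ne D_z\subseteq D_s\cap D_{s'}$.

\begin{lemma}\label{lem:bench}
Let $\Gamma=\sqrt2(K+1)/\eps$ and $C_0=\sqrt2(K+1)\Gamma$. There is a campaign $x^*$ whose profile $y^*=y_{x^*}$ lies in $\cY$, such that
\[
\Phi(y^*)\ge\max_\cX U-\eps,\qquad \Ex\,J(\omega,R_{x^*})^2\le\Gamma^2,\qquad\|y^*\|\le C_0 .
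\]
\end{lemma}

\begin{proof}
Start from an optimal campaign. If it activates more than $K$ probes with probability above $1-\eps$, scale it down until this probability equals $1-\eps$. The expected payoff is then still at least $1-\eps$. Call the resulting campaign $x^*$. In either case $\Prb(J\ge K+1)\le1-\eps$.

Consider the product space with one coordinate per node, which records its parent, whether it has a probe, and whether it is in $R_{x^*}$. A connection is certified by the coordinates of its own nodes. Repeated use of (T1) gives $\Prb(J\ge j(K+1))\le(1-\eps)^j$. Thus $J/(K+1)$ is dominated by a geometric variable whose second moment is at most $2/\eps^2$.

Distinct blocks of equal size are disjoint, so at most $J$ blocks of each size are hit. Therefore $\sum_Dy^*(\omega,D)\le(K+1)\Ex[J\mid\omega]$, and the last claim follows from~\eqref{eq:norm}.
\end{proof}

\subsection{Ascent by Tests}

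There are exponentially many scenarios, so profiles are represented by procedures. A function of $(\omega,D)$ is \emph{computable} if it can be evaluated to within $\delta$, with probability $1-\delta$, in time polynomial in the input size, the size of $\omega$, and $1/\delta$. The next lemma is the core of the paper and is proved in Section~\ref{sec:tests}.

\begin{lemma}\label{lem:tests}
There are a constant $C_1=C_1(d,K,\eps)$ and a randomized polynomial-time procedure that, given a computable profile $y$, lists polynomially many computable functions $\tau$ with values in $[0,1]$, called \emph{tests}, with the following properties.
\begin{enumerate}
\item Every test satisfies $|\ip\zeta\tau|\le C_1\|\zeta\|$ for all $\zeta$.
\item If $\|y\|\le2C_0$, then with probability at least $1/2$ some test satisfies
\[
\ip{y^*-y}{\tau}\ge\Phi(y^*)-\Phi(y)-\eps .
\]
\end{enumerate}
\end{lemma}

A test as in the second item plays the role of a supergradient of the nonconcave function $\Phi$. We cannot recognize it, so we try all of them.

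\begin{algorithm}[ht]
\caption{\textsc{Guess-and-Project}}\label{alg}
\begin{algorithmic}[1]
\State $\gamma=\eps/C_1^2$; the first list contains the profile $0$, paired with any $x\in\cX$
\For{$\lceil2C_0^2C_1^2/\eps^2\rceil+1$ rounds}
\For{each $y$ in the current list and each test $\tau$ produced for $y$}
\State find $y^+\in\cY$ that nearly minimizes $\frac12\|y^+-y\|^2-\gamma\ip{y^+}{\tau}$
\State add $y^+$ to the next list, paired with an $x\in\cX$ such that $y^+\le y_x$
\EndFor
\EndFor
\State \Return the campaign with the largest estimated $U$ among all those listed
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:payoff}]
Run Algorithm~\ref{alg}, repeating the procedure of Lemma~\ref{lem:tests} at each call so that it succeeds with high probability.

Suppose that $\|y-y^*\|\le C_0$ and $\Phi(y)<\Phi(y^*)-2\eps$. Then $\|y\|\le2C_0$, so some test has $\ip{y^*-y}\tau\ge\eps$. The functional $\ip\cdot\tau$ is represented in our Hilbert space by a vector $\tau^\sharp$ of norm at most $C_1$. The exact minimizer $\hat y$ in line~4 is the projection of $y+\gamma\tau^\sharp$ onto $\cY$. Since $y^*\in\cY$,
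\[
\|\hat y-y^*\|^2\le\|y-y^*\|^2-2\gamma\eps+\gamma^2C_1^2=\|y-y^*\|^2-\eps^2/C_1^2 .
\]
By strong convexity, solving line~4 to a small enough constant accuracy preserves half of this decrease. The initial squared distance is at most $C_0^2$, so the decrease cannot continue through all the rounds. Hence some listed pair has $U(x)\ge\Phi(y)\ge\Phi(y^*)-2\eps$. Estimating $U$ to within $\eps/2$ and using Lemma~\ref{lem:bench} gives the stated guarantee.

It remains to implement line~4. For a fixed $x$ the problem separates over scenarios. In each scenario it is a strongly convex quadratic program in at most $N+1$ variables, over the box $0\le y^+(\omega,\cdot)\le y_x(\omega,\cdot)$. Its optimal value is a convex function of $x$, because $y_x$ is concave. This function and its Lipschitz constant are polynomially bounded. By Hoeffding's inequality and a union bound over a net of $\cX$, its average over polynomially many scenarios approximates its expectation uniformly on $\cX$. We minimize this average by convex optimization and obtain $x$.

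For \emph{every} scenario we now define $y^+(\omega,\cdot)$ as the solution of the quadratic program for this $x$. By strong convexity, inverse-polynomial errors in the data cause only inverse-polynomial errors in the solution. So $y^+$ is computable. There are constantly many rounds, and therefore the lists and the nested evaluation procedures have polynomial size and running time.
\end{proof}

\section{Maximizing a Payoff: The Tests}\label{sec:tests}

We now prove Lemma~\ref{lem:tests}. Fix the profile $y$. We first write down an ideal test that depends on $x^*$. We then show that it needs only a short summary of the seeds of $x^*$, and finally that an equally good summary can be computed after a constant number of guesses. The constants $\rho$, $L$, and $M$ below are chosen in this order.

\subsection{The Ideal Test}

Given $\omega$, perform the following experiment. Choose a level $\ell\in[K]$ and a number $t\in[0,1]$ uniformly. Declare each set of $\ell$ probes \emph{simulated} independently with probability $t$, and \emph{real} otherwise. Smaller sets are simulated and larger sets are real. \emph{Draw} each simulated block $D$ independently with probability $y(\omega,D)$. Let $W_D$ be the union of the drawn blocks other than $D$. For a block $D$ of size $\ell$ and a set $Y$ of probes, put
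\[
\Delta(D,Y)=\psi(W_D\cup Y\cup D)-\psi(W_D\cup Y)\in[0,1].
\]
Let $R$ be an independent sample of $R_{x^*}$, and let $X_D$ be the union of the real sets $D_s\neq D$ with $s\in R$. Define
\[
\tau^*(\omega,D)=\Ex\big[\Delta(D,X_D)\mid\omega,\ \ell=|D|\big]\quad(D\ne\top),\qquad
\tau^*(\omega,\top)=\partial_\top\Psi_\omega(y).
\]

\begin{lemma}\label{lem:ideal}
$\ip{y^*-y}{\tau^*}=\Phi(y^*)-\Phi(y)$.
\end{lemma}

\begin{proof}
Let $y^{\ell,t}$ equal $y$ on blocks smaller than $\ell$, equal $ty+(1-t)y^*$ on blocks of size $\ell$, and equal $y^*$ on larger blocks. Given $\omega$, $\ell$, and $t$, the blocks other than $D$ are selected for $W_D\cup X_D$ independently, with the probabilities $y^{\ell,t}$. So the conditional expectation of $\Delta(D,X_D)$ is $\partial_D\Psi_\omega(y^{\ell,t})$. Integrating over $t$ and summing over $\ell$ gives
\[
\sum_{D\ne\top}(y^*-y)(D)\,\tau^*(D)=\Psi_\omega(y^*)-\Psi_\omega(y^{K,1}).
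\]
The profiles $y^{K,1}$ and $y$ differ only at $\top$. By multilinearity, the term of $\top$ equals $\Psi_\omega(y^{K,1})-\Psi_\omega(y)$.
\end{proof}

\subsection{Summaries}

Color each probe independently, \emph{red} with probability $\rho$ and \emph{blue} otherwise. Let $F$ be the union of the paths of the blue probes. A path that enters $F$ never leaves it. The \emph{blue data} $\beta$ consist of $\ell$, $t$, $h$, the blue probes, the parents of the nodes in $F$, and the declarations of the sets of blue probes.

The \emph{red data} consist of the red probes and a fresh choice $p'$ of parents for all nodes. They are independent of $\beta$, because the probes are Poisson. Determining $F$ reveals no parent of a node outside $F$. Hence we can generate the colored scenario from independent blue and red data, using $p'$ outside $F$.

Let $D_s^{b}$ be the set of blue probes in $D_s$, which is determined by $\beta$. A \emph{summary} is a set $T\subseteq F$ with $|T|\le L$, or the special symbol \emph{void}. Let $Y(T)$ be the union of the real sets among $D_s^b$, $s\in T$. Define
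\[
\varphi(D,T)=\begin{cases}
0&\text{if $T$ is void, or if some $s\in T$ has $D\subseteq D_s$ and $|D_s|\le2K$,}\\
\Delta(D,Y(T))&\text{otherwise.}
\end{cases}
\]
A \emph{strategy} $\sigma$ is a randomized map from blue data to summaries. Its test is
\[
\tau_\sigma(\omega,D)=\Ex\big[\varphi(D,\sigma(\beta))\mid\omega,\ \ell=|D|,\ \text{all of $D$ is red}\big]\quad(D\neq\top),
\]
with $\tau_\sigma(\omega,\top)=\tau^*(\omega,\top)$. If $\sigma$ runs in polynomial time, then $\tau_\sigma$ is computable by sampling. Let $\cR$ be the set of all-red blocks of size $\ell$. For every $\zeta$,
\begin{equation}\label{eq:red}
\sum_{D\ne\top}\zeta(D)\tau_\sigma(D)=\Ex\Big[K\rho^{-\ell}\sum_{D\in\cR}\zeta(D)\,\varphi(D,\sigma(\beta))\ \Big|\ \omega\Big].
\end{equation}

\begin{lemma}\label{lem:dual}
Every strategy satisfies $|\ip\zeta{\tau_\sigma}|\le C_1\|\zeta\|$, where $C_1=K\rho^{-K}\big(2r+2K(L+1)\big)+1$.
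\end{lemma}

\begin{proof}
Fix all the random choices, and let $T=\sigma(\beta)$, which we may assume is not void. Let $W$ be the union of all drawn blocks. If $|W\cup Y(T)|>2K$, then $|W_D\cup Y(T)|>K$ for every $D\in\cR$, and $\varphi$ vanishes.

Otherwise, call $D\in\cR$ exceptional if it meets $W\cup Y(T)$, or if it is contained in some $D_s$ with $s\in T$ and $|D_s|\le2K$. The blocks in $\cR$ are disjoint, so at most $2K(L+1)$ are exceptional. On the others, $\varphi(D,T)$ depends only on the class of $D$. In all cases, therefore,
\[
\Big|\sum_{D\in\cR}\zeta(D)\varphi(D,T)\Big|\le\sum_\kappa\Big|\sum_{D\in\kappa\cap\cR}\zeta(D)\Big|+2K(L+1)|\zeta|_\omega .
\]
Given $\omega$ and $\ell$, the blocks of a class are disjoint, so they belong to $\cR$ independently and with equal probabilities. Each inner sum thus has mean at most $|\zeta|_\omega$ in absolute value, and standard deviation at most $|\zeta|_\omega$. Substitute in~\eqref{eq:red}, add the term of $\top$, and average over $\omega$.
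\end{proof}

\begin{lemma}\label{lem:summary}
If $\rho$ is small enough and $L$ is large enough in terms of $d,K,\eps$, and $\|y\|\le2C_0$, then some strategy $\sigma^*$ satisfies $\ip{y^*-y}{\tau_{\sigma^*}}\ge\Phi(y^*)-\Phi(y)-\eps/2$.
\end{lemma}

\begin{proof}
The strategy samples $R$ from $x^*$. It picks an inclusion-minimal set $T\subseteq R\cap F$ that meets the path of every node of $R\cap F$. It returns $T$ if $|T|\le L$, and void otherwise.

By minimality, no node of $T$ lies on the path of another. So the sets $D_s$, $s\in T$, are nonempty and disjoint, and $|T|\le J=J(\omega,R)$. A superset of a real set is real. Hence $Y(T)$ is the union of \emph{all} real sets $D_s^b$ with $s\in R$.

Fix $\omega$, a block $D\neq\top$, the level $\ell=|D|$, the declarations, the draws, and a set $R$ with $J\le L$. Let $D$ be red. We claim that $\varphi(D,T)=\Delta(D,X_D)$, except with probability at most $\rho(K+1)J$ over the other colors.

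First suppose that $|D_s\setminus D|>K$ for some $s\in R$. Then $J\ge1$ and $\Delta(D,X_D)=0$. Fix $K+1$ probes of $D_s\setminus D$. If they are all blue, then $|Y(T)|>K$, and so $\varphi(D,T)=0$ as well.

Now suppose that $|D_s\setminus D|\le K$ for all $s\in R$. At most $J$ distinct nonempty sets $D_s$ with $s\in R$ are maximal. So at most $KJ$ probes outside $D$ are active. Assume that they are all blue. There are two cases.
\begin{itemize}
\item Some $s\in R$ has $D\subsetneq D_s$. Then $D\subseteq X_D$, so $\Delta(D,X_D)=0$. Also $s\in F$, so its path contains some $s'\in T$. This node has $D\subseteq D_{s'}$ and $|D_{s'}|\le2K$. Thus $\varphi(D,T)=0$.
\item Every $D_s$ with $s\in R$ is contained in $D$ or disjoint from it. Sets of the first kind contribute to neither $X_D$ nor $Y(T)$, and sets of the second kind equal $D_s^b$. So $Y(T)=X_D$. No $s\in T$ has $D\subseteq D_s$, because $D_s$ contains a blue probe and would contain $D$ strictly. Thus $\varphi(D,T)=\Delta(D,X_D)$.
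\end{itemize}
This proves the claim. Together with $\mathbf 1[J>L]\le J/L$, it gives
\[
|\tau_{\sigma^*}(\omega,D)-\tau^*(\omega,D)|\le\big(\rho(K+1)+1/L\big)\,\Ex[J\mid\omega].
\]
By Cauchy--Schwarz, \eqref{eq:norm}, and Lemma~\ref{lem:bench},
\[
|\ip{y^*-y}{\tau_{\sigma^*}-\tau^*}|\le\big(\rho(K+1)+1/L\big)\,\Gamma\cdot3\sqrt r\,C_0 .
\]
Choose $\rho$ and $L$ to make this at most $\eps/2$, and apply Lemma~\ref{lem:ideal}.
\end{proof}

\subsection{Guessing a Strategy}

The next lemma says that a few seeds account for all hits on red blocks, whatever the blue data turn out to be.

\begin{lemma}\label{lem:compress}
Fix the red data and a set $R'$ of nodes. Let $J'$ be the largest number of disjoint connections from red probes to $R'$ under $p'$. There is a set $a\subseteq R'$ with $|a|\le2J'$ such that, for every $\beta$, each all-red block $D\neq\top$ that is hit by $R'$ is also hit by $a$.
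\end{lemma}

\begin{proof}
Let $H$ be the set of nodes of $R'$ that lie on the $p'$-path of a red probe. Call $s\in H$ \emph{first} if it is the first node of $R'$ on such a path. The connections that stop at distinct first nodes are disjoint, so there are at most $J'$ first nodes.

From $s\in H$, follow $p'$ for at least one step. If the next node of $R'$ encountered is $s'$, call $s$ a \emph{predecessor} of $s'$. Each node of $H$ is a predecessor of at most one node. So the number of nodes with two or more predecessors is at most the number with none, and every node with none is first. Let $a$ consist of the first nodes and the nodes with at least two predecessors. Then $|a|\le2J'$.

Let $D$ be an all-red block hit by $R'$. The set $V_D$ is disjoint from $F$. So each probe of $D$ reaches the nodes of $V_D$ without entering $F$, that is, along its $p'$-path. Fix $u\in D$, and let $s$ be the earliest node of $V_D\cap R'$ on the path of $u$.

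Suppose that $s\notin a$. Then $s$ is not first and has exactly one predecessor $s^-$. On the path of every probe of $D$, the last node of $R'$ before $s$ must be $s^-$. Hence $D\subseteq D_{s^-}\subseteq D_s=D$, so $s^-\in V_D\cap R'$. This contradicts the choice of $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
All our tests will have the form $\tau_\sigma$, so the first item is Lemma~\ref{lem:dual}. For the second, define
\[
A(\beta,T)=\Ex\Big[K\rho^{-\ell}\sum_{D\in\cR}y(\omega,D)\,\varphi(D,T)\ \Big|\ \beta\Big],
\]
and define $A^*$ in the same way with $y^*$ in place of $y$. By~\eqref{eq:red}, the quantity $\ip{y^*-y}{\tau_\sigma}$ equals $\Ex\,(A^*-A)(\beta,\sigma(\beta))$ plus a term that does not depend on $\sigma$. We can estimate $A$ by sampling. The task is to estimate $A^*$ for all summaries at once.

\emph{An estimator.} Sample red data and an independent copy $R'$ of $R_{x^*}$. Let $a$ be the set of Lemma~\ref{lem:compress}, replaced by $\emptyset$ if it has more than $L$ nodes. Combine the red data with $\beta$, use auxiliary random numbers for the remaining declarations and the draws, and put
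\[
\xi(T)=K\rho^{-\ell}\sum_{D\in\cR\text{ hit by }a}\varphi(D,T)\ \in[0,KL\rho^{-K}].
\]
Recall that $y^*(\omega,D)$ is the probability that $R'$ hits $D$. Without the replacement of $a$, the conditional mean of $\xi(T)$ would be exactly $A^*(\beta,T)$, and the sum would have at most $2J'$ terms. The variable $J'$ is stochastically dominated by $J$. So for every $\beta$ and $T$ the bias is at most
\[
K\rho^{-K}\,\Ex\big[2J'\,\mathbf 1[2J'>L]\big]\le4K\rho^{-K}\Gamma^2/L .
\]
We take $L$ large enough to make this at most $\eps/32$.

\emph{Uniform convergence.} Fix $\beta$ and $M$ samples. We bound the number of vectors $(\xi_1(T),\dots,\xi_M(T))$ as $T$ varies. At most $LM$ pairs $(i,D)$ contribute to the sums.

For one such pair, all probes of $D$ pass through a common node outside $F$. So they enter $F$ at the same node $z$, if they enter it at all. The nodes $s\in F$ with $D\subseteq D_s$ are exactly those of $Q(z)$. Those that also have $|D_s|\le2K$ form $Q(z)\setminus Q(z')$, where $z'$ is the first node of $Q(z)$ with $|D_{z'}|>2K$. A node that does not exist is given the empty path.

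Paths inside $F$ depend only on $\beta$. Over all pairs we have named at most $2LM$ nodes of $F$. To each $s\in F$ associate the set of named nodes whose paths contain $s$. Two such sets are disjoint or nested, so there are at most $4LM$ different ones. Hence, for nonvoid $T$, there are at most $(4LM+1)^L$ possibilities for the set of pairs to which the first case in the definition of $\varphi$ applies.

Next, $\Delta(D,Y(T))$ vanishes if $|W_D|>K$ or $|Y(T)|>K$. The sets $W_D$ of size at most $K$ contain at most $KLM$ probes altogether. The set $Y(T)$ is blue and so is disjoint from every $D$. If $|Y(T)|\le K$, all the values $\Delta(D,Y(T))$ are determined once we say, for each member of $Y(T)$, which of those probes it is, or else what type it has. This leaves at most $(KLM+d+1)^K+1$ possibilities.

The number of vectors is therefore polynomial in $M$, and the bound does not depend on the network. Let $\hat A(\beta,T)$ be the average of the $\xi_i(T)$. By (T2), a large enough constant $M$ gives
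\[
\Ex\max_T|\hat A(\beta,T)-A^*(\beta,T)|\le\eps/16 .
\]
By Markov's inequality, with probability at least $1/2$ over the $M$ red data and the sets $a_1,\dots,a_M$, the expectation of this maximum over $\beta$ and the auxiliary numbers is at most $\eps/8$.

\emph{The procedure.} Sample $M$ red data. We cannot sample the sets $a_i$, so we enumerate all of the at most $(N+1)^{LM}$ possible tuples. Each tuple defines a strategy. Given $\beta$, the strategy computes $\hat A(\beta,T)$ and an estimate of $A(\beta,T)$ for every summary $T$, and returns a summary that maximizes their difference. There are at most $(N+1)^L+1$ summaries. With polynomially many samples and sufficiently accurate evaluations of $y$, these computations add at most $\eps/8$ to the expected maximum error.

So, with probability at least $1/2$, one of the strategies has
\[
\Ex\,(A^*-A)(\beta,\sigma(\beta))\ \ge\ \Ex\max_T(A^*-A)(\beta,T)-\eps/2\ \ge\ \Ex\,(A^*-A)(\beta,\sigma^*(\beta))-\eps/2 .
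\]
Lemma~\ref{lem:summary} completes the proof.
\end{proof}

\section{Approximating Probability of Victory}\label{sec:pov}

We return to the network with step nodes from Section~\ref{sec:problem}. Probes will serve as a poll of the transferred points.

\begin{lemma}\label{lem:poll}
Let $1/\eta$ be an integer with $\eta<1/3$. We can construct in polynomial time a payoff instance, with $d$ and $K$ depending only on $\eta$, such that for every set $S$ of voters
\[
\POV_\lambda(S)-2\eta\ \le\ U(S)\ \le\ \POV_{(1-3\eta)\lambda}(S)+2\eta .
\]
\end{lemma}

\begin{proof}
Cap the values of the step nodes at $\lambda$. Since $\MOV\ge g$, this does not change the event $\MOV\ge\lambda'$ for any $\lambda'\le\lambda$. Put $K=8/\eta^3$. Give each step node $v$ the rate $Kw(v)/\lambda$, and give the voters rate $0$. Let $\hat z_c$ be $\lambda/K$ times the number of active probes with label $c$, and let $\hat g=\sum_c\hat z_c$.

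Condition on the active set. Then $\Ex\hat z_c=z_c$ and $\sum_c\operatorname{Var}\hat z_c=\operatorname{Var}\hat g=\lambda g/K$. If $g\le\lambda$, Chebyshev's inequality shows that each of $|\hat g-g|$ and $\max_c|\hat z_c-z_c|$ exceeds $\eta\lambda/2$ with probability at most $\eta/2$. By~\eqref{eq:mov},
\begin{equation}\label{eq:poll}
\Prb\big(|\MOV(\hat z)-\MOV(z)|>\eta\lambda\big)\le\eta\qquad\text{if }g\le\lambda .
\end{equation}
If $g>\lambda$, keep each probe with probability $\lambda/g$ and apply~\eqref{eq:poll} to the scaled vector, whose $\MOV$ is at least $\lambda$. By monotonicity, $\MOV(\hat z)\ge(1-\eta)\lambda$ with probability at least $1-\eta$.

Let the payoff be the indicator of $\MOV(\hat z)\ge(1-\eta)\lambda$. We have shown that it is $1$ with probability at least $1-\eta$ when $\MOV(z)\ge\lambda$. When $\MOV(z)<(1-2\eta)\lambda$ we have $g<\lambda$, and it is $1$ with probability at most $\eta$.

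It remains to check that a bounded number of types suffices. With more than $K$ active probes the payoff is $1$. With at most $K$, one of the $K+1$ opponents with the smallest gaps has $\hat z_c=0$, so the minimum in $\MOV(\hat z)$ is attained among these opponents. Give each of them its own type (or each opponent, if there are fewer), and give all other labels a common type.
\end{proof}

\begin{theorem}\label{th:ads}
Fix $\eps\in(0,1)$. In the model of Section~\ref{sec:problem}, given any network, scoring rule, number of candidates, polytope $\cX$, and $\lambda>0$, a randomized polynomial-time algorithm finds, with high probability, an advertising campaign $x\in\cX$ such that
\[
\POV_{(1-\eps)\lambda}(x)\ \ge\ \max_{x'\in\cX}\POV_\lambda(x')-\eps .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:poll} with $\eta\le\eps/5$, and maximize $U$ to within $\eta$ by Theorem~\ref{th:payoff}. For every $x'\in\cX$,
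\[
\POV_{(1-3\eta)\lambda}(x)\ge U(x)-2\eta\ge U(x')-3\eta\ge\POV_\lambda(x')-5\eta .\qedhere
\]
\end{proof}

We now turn to seeds that are bought outright. For a set $S^*$, let $S^*_q$ be the random subset that retains each member independently with probability $q$.

\begin{theorem}\label{th:seeds}
Fix $\eps\in(0,1)$ and $k\ge1$, and let $q=1-e^{-k}$. In the same model, given $B\le n$ and $\lambda>0$, a randomized polynomial-time algorithm finds, with high probability, a set $S$ of at most $\lceil kB\rceil$ voters such that
\[
\POV_{(1-\eps)\lambda}(S)\ \ge\ \max_{|S^*|\le B}\Ex\,\POV_\lambda(S^*_q)-\eps .
\]
\end{theorem}

\begin{proof}
Take $\eta\le\eps/8$ in Lemma~\ref{lem:poll}. It suffices to find $S$ with $U(S)\ge\Ex\,U(S_q^*)-4\eta$ for all $S^*$. Let $B'=\lceil kB\rceil$. If $B'<((K+1)/\eta)^2$, try all sets of size at most $B$ and keep the one with the best estimate of $U$.

Otherwise, use Theorem~\ref{th:payoff} to maximize $U$ to within $\eta$ over the campaigns on voters with $\sum_vx_v\le B'$. One such campaign is $k\mathbf 1_{S^*}$, whose seed set is distributed as $S_q^*$. Sample $R=R_x$, and if $|R|>B'$ keep a uniformly random subset of size $B'$.

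Given the scenario and $R$, some $K+1$ or fewer seeds already yield the whole payoff: they activate either all the active probes or $K+1$ of them. Each of these seeds is discarded with probability at most $(|R|-B')_+/B'$. The mean and the variance of $|R|$ are at most $B'$, so the expected loss is at most $(K+1)/\sqrt{B'}\le\eta$. Repeating the rounding and keeping the best estimated set loses at most a further $2\eta$, with high probability.
\end{proof}

\begin{corollary}\label{cor:seeds}
Fix $\eps\in(0,1)$, and let $p=\max_{|S^*|\le B}\POV_\lambda(S^*)$. In randomized polynomial time we can find each of the following, with high probability.
\begin{enumerate}
\item A set $S$ of at most $B$ voters with $\POV_{(1-\eps)\theta\lambda}(S)\ge(1-1/e)\,p-\eps$, where $\theta=1/2$ for two candidates and $\theta=1/3$ in general.
\item A set $S$ of at most $\lceil B\ln(8/\eps^2)\rceil$ voters with $\POV_{(1-\eps)\lambda}(S)\ge p-\eps$.
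\end{enumerate}
\end{corollary}

\begin{proof}
Let $S^*$ be optimal. Fix the parents of all nodes, including step nodes, and suppose that $\MOV(S^*)\ge\lambda$ for this choice.

(1) If $S_1\cup S_2=S^*$, then $g(S^*)-g(S_1)\le g(S_2)$. By~\eqref{eq:mov},
\[
\lambda\le\MOV(S_1)+2g(S_2)\le\MOV(S_1)+2\,\MOV(S_2).
\]
With two candidates we have $2g(S_2)=\MOV(S_2)$, so the last factor $2$ can be dropped. Thus $S_1$ and $S_2$ cannot both have $\MOV<\theta\lambda$. In other words, the subsets of $S^*$ with $\MOV<\theta\lambda$ have pairwise intersecting complements. For $q=1-1/e$, (T3) shows that $S_q^*$ is such a subset with probability at most $1/e$. Averaging over the parents gives $\Ex\,\POV_{\theta\lambda}(S^*_q)\ge(1-1/e)p$. Apply Theorem~\ref{th:seeds} with $k=1$ and target $\theta\lambda$.

(2) Let $\eta=\eps/2$ and $k=\ln(2/\eta^2)$. Thinning deactivates each active node with probability at most $\eta^2/2$. By Markov's inequality, with probability at least $1-\eta$ the gain $g=g(S^*)$ drops by at most $\eta g/2$. In that case $\MOV(S_q^*)\ge(1-\eta)\lambda$. This follows from the first inequality of~\eqref{eq:mov} if $g\ge\lambda$, and from the second if $g<\lambda$. Apply Theorem~\ref{th:seeds} with accuracy $\eta$ and target $(1-\eta)\lambda$.
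\end{proof}

\section{Destructive Election Control}

In destructive control, active voters lower $\cstar$ by an independent random shift. The objective is $\MOV_D(S)=\mu(S)-\mu(\emptyset)$, and $\POV_\lambda$ is defined from it. Step nodes are built as before, and now record points that pass from $\cstar$ to an opponent. With the same notation,
\[
\MOV_D=g+\max_{c\ne\cstar}(z_c-\delta_c).
\]
Some opponent has gap $0$, so this function is nondecreasing and satisfies~\eqref{eq:mov}. The new difficulty is that any opponent may attain the maximum, so we cannot single out a bounded number of them in advance. This is why payoff instances allow random types.

\begin{theorem}\label{th:destr}
Theorems~\ref{th:ads} and~\ref{th:seeds} and Corollary~\ref{cor:seeds} also hold for destructive control.
\end{theorem}

\begin{proof}
Only the payoff in Lemma~\ref{lem:poll} has to be changed. Round each gap down to a multiple of $\eta\lambda$ and cap it at $\lambda$. Assign each opponent independently and uniformly to one of $K^2/\eta$ buckets. The type of a label is the pair formed by its rounded gap and its bucket. For a type $i$, let $\delta(i)$ be its rounded gap and let $n_i$ be its number of active probes. Set $\psi=1$ if
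\begin{equation}\label{eq:destr}
\frac\lambda K\sum_in_i+\max_i\Big(\frac\lambda Kn_i-\delta(i)\Big)\ \ge\ (1-\eta)\lambda,
\end{equation}
and $\psi=0$ otherwise. This payoff is nondecreasing, and it equals $1$ when more than $K$ probes are active. The left side of~\eqref{eq:destr} is always at least $\MOV_D(\hat z)$, which gives the lower bound of Lemma~\ref{lem:poll}.

Suppose that at most $K$ probes are active. Their distinct labels fall in distinct buckets with probability at least $1-\eta$. In that case the left side of~\eqref{eq:destr} is at most $\MOV_D(\hat z)+\eta\lambda$. Capping the gaps has no effect here, since $\hat z_c\le\lambda$. If more than $K$ probes are active, then $\MOV_D(\hat z)>\lambda$ anyway. So, outside an event of probability $\eta$, a payoff of $1$ implies $\MOV_D(\hat z)\ge(1-2\eta)\lambda$. Together with~\eqref{eq:poll}, this gives the upper bound of Lemma~\ref{lem:poll}.

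The other proofs use only that lemma, monotonicity, \eqref{eq:mov}, and the identity $\MOV_D=2g$ for two candidates.
\end{proof}

\section{Discussion of Results}

Theorem~\ref{th:ads} loses no constant factor, while Theorem~\ref{th:seeds} thins its benchmark. Some loss of this kind is unavoidable. The following is a variant of the vertex cover reduction of~\cite{KKT15}; see also~\cite{ST19}.

\begin{proposition}
There is $\eps_0>0$ for which it is $\mathit{NP}$-hard, even with two candidates, to distinguish between instances in which some $B$ seeds have $\POV_\lambda=1$ and instances in which all sets of $B$ seeds have $\POV_{(1-\eps_0)\lambda}\le e^{-\Omega(n)}$.
\end{proposition}

\begin{proof}
For some $\eta>0$, it is $\mathit{NP}$-hard to tell whether a cubic graph has a vertex cover of size $B$ or has none smaller than $B+\eta n$~\cite{CC06}. Give every edge weight $1/3$ in both directions. Let every voter rank $\cstar$ second and always shift by one, use plurality, and put $\lambda=2n$.

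A vertex cover activates everybody. In the other case, any $B$ seeds leave an uncovered matching with at least $\eta n/2$ edges. The two ends of each of these edges choose each other as parents with probability $1/9$, independently across edges, and then remain inactive. So at least $\eta n/10$ voters remain inactive with probability $1-e^{-\Omega(n)}$. Take $\eps_0=\eta/20$.
\end{proof}

Theorem~\ref{th:payoff} uses nothing about scores, and it applies to other voting systems too. Call a rule \emph{monotone} if raising a winner in one ballot keeps that candidate a winner.

\begin{theorem}\label{th:rules}
Fix $m$, $\eps\in(0,1)$, and an anonymous monotone rule whose winners can be computed in polynomial time. Let $p$ be the largest probability with which a constructive advertising campaign in $\cX$ makes $\cstar$ win. A randomized polynomial-time algorithm finds, with high probability, a campaign in $\cX$ after which, with probability at least $p-\eps$, at most $\eps n$ further one-position raises make $\cstar$ win.
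\end{theorem}

\begin{proof}
Let the type of a step node be the ranking from which that step is taken, and let $z_\pi$ count the active step nodes of type $\pi$. The vector $z$ determines the final multiset of ballots. Call a nonnegative integer vector \emph{admissible} if $z_\pi\le n_\pi+z_{\pi^-}$ for all $\pi$. Here $n_\pi$ is the initial number of ballots equal to $\pi$, and $\pi^-$ is $\pi$ with $\cstar$ one position lower. The last term is absent if $\cstar$ is last in $\pi$. Admissible vectors are closed under coordinatewise maxima. If $z\le z'$ are admissible, the ballots of $z'$ arise from those of $z$ by $\|z'-z\|_1$ raises, performed from the lowest positions upward.

Let $\eta=\eps/(4\,m!)$, $k=\lceil m/\eta^3\rceil$, and $K=\lceil mk/\eta\rceil$. Give each step node the rate $k/n$, and let $\hat z$ be $n/k$ times the vector of active probe counts. By the inequalities of Chebyshev and Markov, each of the events ``$\|\hat z-z\|_\infty>\eta n$'' and ``there are more than $K$ probes'' has probability at most $\eta$.

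Set $\psi=1$ if more than $K$ probes are active, or if $\cstar$ wins at some admissible $z^\circ$ with $z^\circ\le\hat z+\eta n$ in every coordinate. This table can be computed by enumerating the $n^{O(1)}$ admissible vectors. We have $\max U\ge p-\eta$, so Theorem~\ref{th:payoff} finds $x$ with $U(x)\ge p-2\eta$. Under this campaign, with probability at least $p-4\eta$ there is a winning admissible $z^\circ\le z+2\eta n$. By monotonicity $\cstar$ also wins at $\max(z,z^\circ)$, which is at most $2\eta n\,m!\le\eps n$ raises away from $z$.
\end{proof}

Our results have limits. The degree of the polynomial running time grows very quickly as $\eps$ decreases, so they settle a question of complexity and do not provide a practical tool. The error in probability is additive, so they say nothing about attacks whose best chance is below $\eps$. We do not claim that the constants in Corollary~\ref{cor:seeds} are optimal.

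\section{Conclusion and Future Work}

We studied the probability of victory itself, under linear thresholds with independent shifts. For advertising campaigns it admits a polynomial-time approximation scheme, provided that an $\eps$ fraction of the required change in margin is forgiven. Against an attacker who advertises and knows the network and the ballots, worst-case computational hardness therefore protects only that last fraction. For purchased seeds, the familiar factor $1-1/e$ becomes a probability of retaining each optimal seed, and in this form it applies to an objective that is not submodular.

Lemmas~\ref{lem:summary} and~\ref{lem:compress}, and the counting argument that follows them, use the fact that each node has at most one live incoming edge. It is open whether a similar scheme exists for the Independent Cascade Model. It would also be interesting to treat shifts that reuse the activation threshold, to make the error in probability multiplicative, and to remove the dependence of the exponent on $\eps$.

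\end{document}
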